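# Sparse Covers of a Pareto Front Beyond the Factor One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer, Chiang, Ortner and Drugan (2016) showed that every finite Pareto front has an $\epsilon_0$-cover whose points are $\epsilon_0/2$ apart, and that a larger separation $\beta$ can be impossible. We determine, up to a subpolynomial factor, how badly the result fails beyond this threshold. For every $\beta>\epsilon_0/2$ we construct fronts with $D$ objectives and at most $8^D$ points on which each $\beta$-separated set has $D^{o(1)}$ points, while each cover needs $D^{1-o(1)}$. Conversely, for any fixed ratio $\beta/\epsilon_0<1$, a cover made of $O(D)$ separated sets always exists and can be learned from bandit feedback. Allowing $O(D)$ such sets removes the second precision parameter from the sample complexity of sparse covering, whereas some $D^{1-o(1)}$ sets do not. Finally, for $\epsilon_0/2<\beta\le\epsilon_0$ and fronts without a separated pair, the worst-case cover size is $\sqrt D$ up to logarithmic factors.

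## 1 INTRODUCTION

A Pareto front is often too large to be presented in full. One then asks for representatives that approximate the whole front and are not redundant. Auer et al. (2016) study this task under bandit feedback. They require that each Pareto optimal point exceeds some representative by at most $\epsilon_0$ in all objectives, and that each representative exceeds each other one by at least $\beta$ in some objective.

For a symmetric distance, a maximal separated set would give $\beta=\epsilon_0$. Here the distance is asymmetric. The algorithm of Auer et al. achieves $\beta=\epsilon_0/2-\epsilon$, with a number of samples that can grow as $\epsilon^{-2}$, and their Example 2 shows that the factor $\frac12$ is best possible. That example is mild, however: it has a cover by three points in which only one pair is too close. It leaves open whether the factor can be removed by allowing a little redundancy, for instance by returning a few separated sets instead of one.

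The existence of an $\epsilon_0/2$-separated cover is an instance of the quasi-kernel theorem of Chvátal and Lovász (1974). Bazgan et al. (2017) prove its multiplicative version, and show that full separation is possible for two objectives but can fail for three. The closest work to ours is that of Harutyunyan et al. (2018), by which every digraph on $K$ vertices is dominated by $O(\log K)$ independent sets. Random tournaments make this tight, but encoding them with one objective per vertex gives a lower bound of only $\Omega(\log D)$. Harutyunyan et al. also bound the fractional domination number by twice the independence number $\alpha$. Together with the VC-dimension arguments used for approximate Pareto sets (Diakonikolas and Yannakakis, 2009), this gives covers of size $O(\alpha D\log(2\alpha))$. Alon et al. (2006) obtain nearly linear domination numbers when $D$ rankings are combined by majority vote. Covering is instead a unanimous comparison, and we know of no earlier polynomial lower bound for it.

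We show that the necessary redundancy is almost linear in $D$. The table gives the worst-case number of $\beta$-separated sets needed to form a cover, when the number of points is unrestricted.

| fixed ratio $\beta/\epsilon_0$ | separated sets needed | source |
|---|---|---|
| at most $1/2$ | $1$ | Auer et al. (2016) |
| in $(1/2,1)$ | between $D^{1-o(1)}$ and $O(D)$ | Theorems 4 and 7 |
| above $1$ | at least $\binom{D}{\lfloor D/2\rfloor}$ | Example 2 |

Sections 2 and 3 introduce the setting and two first examples. The upper bound is stated in Section 4 and proved in Section 5. Section 6 contains our main result, the lower bound, together with its consequence for sample complexity. In the construction, operating points bid against each other, and graphs of Ruzsa–Szemerédi type allow many such contests to share one objective. Section 7 shows that the exponent of $D$ drops below one whenever separated sets have bounded size, which improves the VC bound in that regime.

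## 2 PRELIMINARIES

An instance consists of operating points $i=1,\dots,K$ with mean vectors $\boldsymbol y_i=(y_i^1,\dots,y_i^D)\in\mathbb R^D$. Its Pareto front is denoted by $P^*$. We use two gaps from Auer et al. (2016),
$$M(i,j)=\max\{0,\max_d(y_i^d-y_j^d)\},\qquad \Delta_i^*=\max_{j\in P^*}\max\{0,\min_d(y_j^d-y_i^d)\}.$$
We write $[n]=\{1,\dots,n\}$ and fix a precision $\epsilon_0>0$.

**Definition 1.** *Point $j$* covers *point $i$ if $M(i,j)\le\epsilon_0$. Otherwise $i$* beats *$j$. A* cover *is a set of points that covers each point of $P^*$. A set is* $\beta$-sparse *if $M(i,j)\ge\beta$ for all distinct $i,j$ in it.*

*We denote by $\gamma$ the size of a smallest cover, by $\alpha_\beta$ the size of a largest $\beta$-sparse set, and by $\lambda_\beta$ the least number of $\beta$-sparse sets, called* layers*, whose union is a cover.*

Each point is weakly dominated by a point of $P^*$, so a cover in fact covers all points. Clearly
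$$\gamma\le\alpha_\beta\,\lambda_\beta. \tag{1}$$

Our hard instances are built from sign patterns. For $\sigma,\tau\in\{-1,0,1\}^N$, say that $\sigma$ *beats* $\tau$ if $\sigma^d=1$ and $\tau^d=-1$ for some $d$.

**Definition 2.** *A* $(k,\alpha)$-family of length $N$ *is a finite list of patterns in $\{-1,0,1\}^N$ such that*

*(i) any $k$ or fewer members are beaten by a common member, and*

*(ii) there are no $\alpha+1$ members each of which beats all the others.*

**Lemma 3.** *Let $0<\epsilon_0<1$ and $\beta>\epsilon_0/2$. A $(k,\alpha)$-family $\sigma_1,\dots,\sigma_K$ of length at most $D-2$ yields an instance of $K$ Pareto optimal points in $[0,1]^D$ with $\gamma>k$ and $\alpha_\beta\le\alpha$.*

*Proof.* Pad the patterns with zeros to length $D-2$, choose $\epsilon_0/2<a<\min\{\beta,1/2\}$, and set
$$\boldsymbol y_i=\big(\tfrac12\mathbf 1+a\sigma_i,\ ai/K,\ a(1-i/K)\big). \tag{2}$$
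The last two objectives make every point Pareto optimal. If $\sigma_i$ beats $\sigma_j$, then $M(i,j)=2a>\epsilon_0$. Otherwise $M(i,j)\le a<\beta$. The claims now follow from (i) and (ii). □

## 3 SETTING AND LAYERED COVERS

The learner chooses points sequentially. A sample of point $i$ is a random vector with mean $\boldsymbol y_i$. Different samples are independent. The noise in each coordinate is 1-subgaussian, and the coordinates of one sample may be dependent. Learners are required to stop almost surely.

Auer et al. (2016) consider two success conditions. We add a third.

**Success Condition 3:** Given $\epsilon_0$, a separation $\beta$, and a number $L$, the learner returns at most $L$ sets with union $P$ such that

(3.a) $P$ is a cover,
(3.b) $\Delta_i^*\le\epsilon_0$ for all $i\in P$,
(3.c) each of the sets is $\beta$-sparse.

Their Success Condition 2 is the case $L=1$, $\beta=\epsilon_0/2-\epsilon$. Our first example already shows that polynomially many layers are needed once $\beta>\epsilon_0/2$.

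**Example 1.** Let $k\ge1$ and $n=k^2+k+1$. Take one pattern for each pair $(u,A)$ with *label* $u\in[n]$, $A\subseteq[u-1]$, and $|A|\le k$. Each $v\in[n]$ contributes two coordinates.

- In the first, $(u,A)$ has entry $-1$ if $u=v$, and entry $1$ if $v\in A$.
- In the second, $(u,A)$ has entry $1$ if $u=v$, and entry $-1$ if $u>v$ and $v\notin A$.

All other entries are zero. Patterns with equal labels do not beat each other. For $v<u$, exactly one of $(u,A)$ and $(v,A')$ beats the other, and it is $(u,A)$ if and only if $v\in A$.

Given at most $k$ patterns, some $u\in[n]$ occurs neither among their labels nor in their sets. Let $A$ consist of their labels below $u$. Then $(u,A)$ beats them all, so we have a $(k,1)$-family of length $2n$. By Lemma 3, for $0<\epsilon_0<1$, $\beta>\epsilon_0/2$, and $D\ge8$, there is an instance with
$$\alpha_\beta=1,\qquad \lambda_\beta=\gamma\ge\big\lfloor\sqrt{D/2}\big\rfloor .$$

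A separation above $\epsilon_0$ is much more expensive.

**Example 2.** Let $\epsilon_0<a<\beta$, and take all vectors in $\{0,a\}^D$ with $\lfloor D/2\rfloor$ nonzero entries. Then $M(i,j)=a$ for all $i\ne j$, so $\lambda_\beta=\binom{D}{\lfloor D/2\rfloor}$.

## 4 ALGORITHM FOR SUCCESS CONDITION 3

Algorithm 1 achieves separation $\epsilon_0-\epsilon$. It rounds the estimated means to a grid and solves a covering problem on the grid points. For a digraph, let $N[z]$ consist of the vertex $z$ and its successors. A set of vertices is *dominating* if it meets every $N[z]$, and *independent* if it spans no arc.

---

**Algorithm 1** for finding a layered cover

**Input:** precisions $0<\epsilon<\epsilon_0$, confidence parameter $\delta\in(0,1)$.

Set $g=\lceil3\epsilon_0/\epsilon\rceil$ and $\eta=\epsilon_0/(g+2)$.

1. Sample each point $\lceil8\eta^{-2}\ln(2KD/\delta)\rceil$ times, obtaining empirical means $\hat{\boldsymbol y}_i$.
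2. Round each coordinate of $\hat{\boldsymbol y}_i/\eta$ to a nearest integer, obtaining $z_i\in\mathbb Z^D$.
3. Let $Z$ be the set of coordinatewise maximal vectors among the $z_i$. Represent each $z\in Z$ by one point $i$ with $z_i=z$.
4. For distinct $z,z'\in Z$, draw an arc $z\to z'$ if $z\le z'+g\mathbf 1$.
5. Find a smallest collection of independent sets whose union is dominating.

**Output:** the representatives of these sets.

---

**Theorem 4.** *Algorithm 1 uses at most $K\lceil288\,\epsilon^{-2}\ln(2KD/\delta)\rceil$ samples. With probability at least $1-\delta$ it meets Success Condition 3 with*
$$\beta=\epsilon_0-\epsilon,\qquad L=105\,D\ln(25\epsilon_0/\epsilon).$$
*In particular, every instance satisfies $\gamma/\alpha_\beta\le\lambda_\beta\le L$.*

The number of layers depends neither on $K$ nor on the range of the means. Step 5 can be done by exhaustive search, and we make no claim about running time.

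## 5 ANALYSIS OF ALGORITHM 1

We begin with a local version of the $O(\log K)$ bound of Harutyunyan et al. (2018). The weights in the proof satisfy the equilibrium condition of a public goods game (Bramoullé and Kranton, 2007), and they are rounded by a marking rule in the style of Luby (1986).

**Lemma 5.** *Suppose that each vertex of a finite digraph has fewer than $\Lambda$ successors and fewer than $\Lambda$ predecessors, where $\Lambda$ is an integer. Then some union of $\lceil12(1+4\ln\Lambda)\rceil$ independent sets is dominating.*

*Proof.* For vertex weights $\nu$ in $[0,1]$, consider the continuous map that replaces each $\nu(z)$ by $\max\{0,1-\nu(N[z]\setminus\{z\})\}$. It has a fixed point $\nu$ by Brouwer's theorem. Then $\nu(N[z])\ge1$ for all $z$, with equality if $\nu(z)>0$.

Mark each vertex $w$ independently with probability $\nu(w)/6$. Keep $w$ if it is the only marked vertex of $N[w]$. The kept vertices form an independent set.

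Fix $z$ and choose a set $A\subseteq N[z]$ of vertices of positive weight with $1\le\nu(A)\le2$. For $w\in A$, the probability that $w$ is the only marked vertex of $A\cup N[w]$ is at least $\frac{\nu(w)}6(1-\frac36)$. These events are disjoint. Hence $N[z]$ contains a kept vertex with probability at least $1/12$.

Repeat the experiment $T=\lceil12(1+4\ln\Lambda)\rceil$ times. The event that $N[z]$ is missed every time has probability at most $p=e^{-T/12}$. It depends on the marks of at most $\Lambda^2$ vertices, and each vertex affects at most $\Lambda^2$ such events. Thus each event is mutually independent of all but at most $\Lambda^4-1$ others. Since $ep\Lambda^4\le1$, the Lovász local lemma shows that with positive probability none of them occurs. □

**Lemma 6.** *Step 5 returns at most $26+96D\ln(e(2g+1))$ sets.*

*Proof.* Split $Z$ into bands $Z_t=\{z\in Z: tDg\le\sum_d z^d<(t+1)Dg\}$. If $z,z'$ lie in one band and $z'\in N[z]$, then $z'-z+g\mathbf1$ is a nonnegative integer vector with sum at most $2Dg$. Hence Lemma 5 applies to every subset of a band with
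$$\Lambda=\binom{2Dg+D}{D}\le(e(2g+1))^D .$$

Process the bands in decreasing order of $t$. Apply Lemma 5 to those vertices of $Z_t$ that have no arc to a previously chosen vertex, and call the resulting sets $I_{t,1},\dots,I_{t,T}$. The union of all chosen sets is dominating.

Consider chosen vertices $z\in Z_t$ and $z'\in Z_{t'}$ with $t'\ge t+2$. There is no arc $z\to z'$ by construction. There is no arc $z'\to z$ because the coordinate sums differ by more than $Dg$. So for each index $j$ we may merge the sets $I_{t,j}$ over even $t$, and separately over odd $t$. This leaves $2T\le26+96\ln\Lambda$ independent sets. □

**Proof of Theorem 4.** We have $\epsilon/6\le\eta\le\epsilon/3$ and $e(2g+1)\le25\epsilon_0/\epsilon$. This gives the number of samples and, by Lemma 6, the number of layers.

By the subgaussian tail bound and a union bound, with probability at least $1-\delta$ all estimates are accurate to $\eta/2$. Then $|\eta z_i^d-y_i^d|\le\eta$ for all $i,d$.

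Each $z_i$ lies below a vector of $Z$, so $z_i\le z_j+g\mathbf1$ for some returned $j$. Thus $M(i,j)\le(g+2)\eta=\epsilon_0$, which is (3.a). If $i$ is returned, then for each $j$ there is a $d$ with $z_j^d\le z_i^d$. Hence $\Delta_i^*\le2\eta\le\epsilon_0$, which is (3.b). For distinct $i,j$ in one layer, some $d$ has $z_i^d\ge z_j^d+g+1$. So $M(i,j)\ge(g-1)\eta\ge\epsilon_0-\epsilon$, which is (3.c). The last claim follows from (1). □

## 6 LOWER BOUND

The next theorem shows that the linear dependence on $D$ in Theorem 4 is optimal up to a factor $D^{o(1)}$. This holds however slightly $\beta$ exceeds $\epsilon_0/2$, and even if we only compare cardinalities.

**Theorem 7.** *There is an absolute constant $c$ such that the following holds with $\phi(D)=2^{c(\log_2D)^{2/3}}$. Let $0<\epsilon_0<1$ and $\beta>\epsilon_0/2$.*

*(a) For every sufficiently large $D$ there is an instance with*
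$$\alpha_\beta\le\phi(D),\qquad\gamma\ge D/\phi(D),\qquad\lambda_\beta\ge D/\phi(D)^2 .$$

*(b) For each $\rho\in(0,1)$ there is a constant $\alpha(\rho)$ such that, for every $D\ge D_0(\rho)$, some instance has $\alpha_\beta\le\alpha(\rho)$ and $\gamma\ge D^{1-\rho}$.*

*These instances consist of at most $8^D$ points in $[0,1]^D$, all Pareto optimal.*

In Example 1, a pattern that lists a label wins against every pattern with that label. Hence $k$ patterns can rule out about $k^2$ labels, which is the reason for the square root. We will let a pattern answer such a challenge with a higher bid. A direct implementation needs separate coordinates for each pair of labels, which is quadratic again. The saving comes from sharing coordinates between many pairs.

### 6.1 Bidding on a Graph

**Definition 8.** *An* induced coloring *of an undirected graph assigns a color to each ordered pair of adjacent vertices, subject to the following rule. If two different pairs $(u,v)$ and $(u',v')$ have the same color, then $u$ and $v'$ are distinct and non-adjacent.*

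The rule implies that a vertex belongs to at most one pair of each color.

**Lemma 9.** *Let $G$ be a graph on $n$ vertices with independence number at most $\alpha$ and an induced coloring with $Q$ colors. Then there is a $(\lfloor n/5\rfloor,\alpha)$-family of length at most $n+Q\log_2(2n)$ with at most $8^n$ members.*

*Proof.* Let $V$ be the vertex set. A member is a pair $(u,b)$ consisting of a label $u\in V$ and bids
$$b:V\to\{1,2,4,\dots\},\qquad\sum_{v\in V}b(v)\le2n .$$
There are at most $n\binom{2n}{n}\le8^n$ members. The pattern of $(u,b)$ has two kinds of coordinates.

- For each $v\in V$, the entry is $-1$ if $v=u$. It is $1$ if $v$ is distinct from $u$ and not adjacent to it.
- For each color and each power of two $1\le t\le n$, the entry is $1$ if some pair $(u,v)$ has this color and $b(v)>t$. It is $-1$ if some pair $(v,u)$ has this color and $b(v)\le t$.

All other entries are zero. We claim that
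$$(u,b)\text{ beats }(v,b')\iff u\ne v\text{ and }\big[u,v\text{ are non-adjacent or }b(v)>b'(u)\big]. \tag{3}$$
If $u,v$ are distinct and non-adjacent, coordinate $v$ shows that $(u,b)$ beats $(v,b')$. Suppose instead that they are equal or adjacent. Then only a coordinate of the second kind can be a witness. Such a witness involves pairs $(u,w)$ and $(w',v)$ of one color, and by Definition 8 these pairs coincide. So $u,v$ are adjacent and $b(v)>t\ge b'(u)$. Conversely, if $u,v$ are adjacent and $b(v)>b'(u)$, then $b'(u)\le n$, and the color of $(u,v)$ with $t=b'(u)$ is a witness. This proves (3).

By (3), members that all beat each other have distinct, pairwise non-adjacent labels. This gives property (ii).

For (i), let $S$ be a set of at most $n/5$ members. Their bids total at most $2n^2/5$, and at least $4n/5$ vertices are not labels in $S$. One such vertex $u$ satisfies
$$\sum_{(v,b')\in S}b'(u)\le n/2 .$$
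Set $b(v)=2\max\{b'(u):(v,b')\in S\}$ if $v$ is a label in $S$, and $b(v)=1$ otherwise. These bids total at most $n+n$, so $(u,b)$ is a member. By (3) it beats all of $S$. □

### 6.2 Graphs with Few Colors and Small Independent Sets

We need graphs with $Q=n^{1+o(1)}$ and independence number $n^{o(1)}$. Ordinary induced matchings will not do, since a large induced matching contains a large independent set. Definition 8 avoids this obstacle by allowing edges among the first vertices of a color class, and among its second vertices.

Our building blocks come from the sphere argument of Behrend (1946), used for graphs by Ruzsa and Szemerédi (1978). Part (b) below is a bipartite form of the construction of Alon et al. (2012), which builds on Fox and Loh (2012). We include the short proof.

**Lemma 10.** *Let $C\ge2$, $m\ge1$, and $W=[C]^m$. There is a colored set $E\subseteq W\times W$ such that $(p,q')\notin E$ whenever $(p,q)$ and $(p',q')$ are different elements of the same color. It can be chosen with either*

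*(a) density at least $1/(mC^2)$ and at most $mC^22^m|W|$ colors, or*

*(b) density at least $1-2e^{-2m/C^4}$ and at most $mC^214^m|W|$ colors.*

*Proof.* Color $(p,q)$ by the vector $z=p-q$ together with the number $\langle p,z\rangle$. There are at most $(2C)^m$ vectors $z$, and at most $mC^2$ numbers for each. If $(p,q)\ne(p',q')$ have the same color, then $w=p-p'$ is nonzero and orthogonal to $z$. Therefore
$$\|p-q'\|^2=\|z+w\|^2=\|p-q\|^2+\|w\|^2. \tag{4}$$

For (a), the squared distance takes at most $mC^2$ values on $W\times W$. Let $E$ be the set of pairs with the most frequent value, and apply (4).

For (b), let $E$ be the set of pairs whose squared distance is within $m$ of its average. Hoeffding's inequality gives the density. The number of $w\in\mathbb Z^m$ with $\|w\|^2\le2m$ is at most $e^m(\sum_{j\in\mathbb Z}e^{-j^2/2})^m\le7^m$. So $W$ can be split greedily into at most $7^m$ classes within which all squared distances exceed $2m$. Add the class of $p$ to the color of $(p,q)$. Now $\|w\|^2>2m$ in (4), and hence $(p,q')\notin E$. □

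We remove the large independent sets by combining these blocks recursively, with independent random labelings.

**Lemma 11.** *Let $C\ge2$ and $s,h,r\ge1$ be integers, and let $\kappa\ge1$. Suppose that for each $m\in\{s,2s,\dots,(h-1)s\}$ there is a colored set as in Lemma 10 with at most $\kappa C^m$ colors, whose density $\pi_m$ satisfies*
$$(1-\pi_m)^r<C^{-4m}. \tag{5}$$
*Then some graph on $n=C^{sh}$ vertices has independence number at most $r^h$ and an induced coloring with at most $h\kappa C^sn$ colors.*

*Proof.* Let $B=C^s$. We construct graphs $G_1,\dots,G_h$, where $G_l$ has $B^l$ vertices. Let $G_1$ be complete, with a separate color for each ordered pair.

To obtain $G_{l+1}$, take $B$ copies of $G_l$ with disjoint sets of colors, and put $m=sl$. For each unordered pair of copies, identify both with $[C]^m$ by uniformly random bijections, and join them according to $E$. All bijections are independent. Color the new ordered pairs as in Lemma 10, using fresh colors for each pair of copies and each direction.

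This is an induced coloring. Indeed, adjacency within a copy is unchanged, and for a new color the rule of Definition 8 concerns only edges between its two copies. The number of colors satisfies $Q_1\le B^2$ and $Q_{l+1}\le BQ_l+B^2\kappa B^l$. Hence $Q_l\le l\kappa B^{l+1}$.

Fix $r+1$ vertices in different copies. Their pairs are edges independently, each with probability $\pi_m$. As $G_{l+1}$ has at most $C^{2m}$ vertices, the expected number of independent sets of this kind is at most
$$C^{2m(r+1)}(1-\pi_m)^{r(r+1)/2},$$
which is less than one by (5). So the bijections can be fixed such that every independent set meets at most $r$ copies. The independence number then grows by a factor of at most $r$ in each step. □

**Proof of Theorem 7.** (a) For an integer $t\ge2$, take
$$C=2^t,\qquad s=h=t,\qquad r=4t^54^t,\qquad\kappa=t^24^t2^{t^2},$$
and use Lemma 10(a). For $m\le t^2$ we have $r\pi_m\ge4t^3>4m\ln C$, so (5) holds. Lemma 11 gives a graph on $n=2^{t^3}$ vertices with independence number $2^{O(t^2)}$ and $n2^{O(t^2)}$ colors. By Lemma 9 there is a $(\lfloor n/5\rfloor,2^{O(t^2)})$-family of length at most $2^{t^3+c_0t^2}-2$, where $c_0>0$ is an absolute constant.

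Given a large $D$, choose the largest $t$ with $2^{t^3+c_0t^2}\le D$. Then $t^3\le\log_2D\le t^3+O(t^2)$. For a suitable $c$ we obtain a $(k,\alpha)$-family of length at most $D-2$, with at most $8^n\le8^D$ members, such that
$$k\ge D/\phi(D),\qquad\alpha\le\phi(D). \tag{6}$$
Lemma 3 and (1) give the claim.

(b) Fix $C$ and $h$ with $1/h+\log_C14\le\rho$. For $s\ge C^4$, use Lemma 10(b) with $r=4C^5$ and $\kappa=shC^214^{sh}$. For $m\ge s$ we have $1-\pi_m\le e^{-m/C^4}$, so (5) holds. Lemmas 11 and 9 give a $(\lfloor n/5\rfloor,r^h)$-family of length $O(n^{1+\rho}\log^2n)$, where $n=C^{sh}$.

Put $\alpha(\rho)=r^h$. Consecutive values of $n$ differ by the constant factor $C^h$. For large $D$ we can therefore choose $s$ such that the length is at most $D-2$ and $n$ is of order $(D/\log^2D)^{1/(1+\rho)}$. As $1/(1+\rho)>1-\rho$, Lemma 3 finishes the proof. □

**Remark 12.** *The large number of points is unavoidable. For $\beta\le\epsilon_0$, the result of Harutyunyan et al. (2018) gives $\lambda_\beta=O(\log K)$. Every instance as in part (a) therefore has $K\ge2^{D^{1-o(1)}}$.*

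### 6.3 Sample Complexity Bound for Success Condition 3

By Theorem 4 with $\epsilon=\epsilon_0/2$, separation $\epsilon_0/2$ can be achieved with $411D$ layers and $O(K\lceil\epsilon_0^{-2}\log(2KD/\delta)\rceil)$ samples. No second precision parameter is involved. With slightly fewer layers, the $\epsilon^{-2}$ dependence in Theorem 23 of Auer et al. (2016) remains necessary.

**Theorem 13.** *Let $D$ be sufficiently large, $K\ge8^D$, $\epsilon_0\le1/2$, $0<\epsilon\le\epsilon_0/8$, and $0<\delta\le1/4$. Suppose that, on every instance with $K$ means in $[0,1]^D$, a learner meets Success Condition 3 for $\beta=\epsilon_0/2-\epsilon$ and $L\le D/\phi(D)^2$ with probability at least $1-\delta$. Then on some such instance its expected number of samples is at least*
$$\Big\lfloor\frac K{8^D}\Big\rfloor\,\frac{2}{25\epsilon^2}\,\ln\frac1{2.4\,\delta}.$$

*Proof.* Take the family in (6), so that $L\alpha\le k$. Form $\lfloor K/8^D\rfloor$ disjoint groups of points, each containing every member once. Assign arbitrary members to the remaining points. Define the means by (2) with $a=\epsilon_0/2-2\epsilon$. Let $\sigma_i^+\in\{0,1\}^D$ indicate the entries of $\sigma_i$ that equal $1$. A sample of point $i$ is $\boldsymbol y_i+\xi\sigma_i^+$, with $\xi$ standard normal.

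Since $a<\beta$, every $\beta$-sparse set has at most $\alpha$ points. A correct output on this instance thus has $|P|\le k$.

Fix a group and obtain a second instance by adding $5\epsilon\sigma_i^+$ to the mean of each point $i$ in the group. All means stay in $[0,1]^D$, and all points stay Pareto optimal. For any $k$ or fewer points, the group contains a point $i$ whose pattern beats all their patterns. For each of these points $j$ we have $M(i,j)\ge2a+5\epsilon>\epsilon_0$. A correct output on the second instance thus has $|P|>k$.

A sample from the group has Kullback–Leibler divergence at most $25\epsilon^2/2$ between the two instances, and other samples have none. By Lemma 1 of Kaufmann et al. (2016), the expected accumulated divergence is at least the binary divergence between the two probabilities of the event $\{|P|\le k\}$. These probabilities are at least $1-\delta$ and at most $\delta$, so that divergence is at least $\ln\frac1{2.4\delta}$. This bounds the expected number of samples from the group on the first instance. Summing over the groups proves the theorem. □

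For each fixed large $D$, this bound has order $K\epsilon^{-2}\log(1/\delta)$. We do not claim that the factor $8^{-D}$ is tight.

## 7 UPPER BOUND WHEN SPARSE SETS ARE SMALL

In Theorem 7(b), the constant $\alpha(\rho)$ grows as the exponent approaches one. For $\beta\le\epsilon_0$ this is necessary. Moreover, Example 1 is optimal for $\alpha_\beta=1$ up to logarithmic factors.

**Theorem 14.** *There is an absolute constant $c'$ such that, for $\beta\le\epsilon_0$ and every integer $\alpha\ge1$, each instance with $\alpha_\beta\le\alpha$ satisfies*
$$\gamma\le c'\alpha^2D^{1-2^{-\alpha}}\ln^2(10\alpha D).$$

*Proof.* Call the right-hand side $B_\alpha$. Points that all beat each other form a $\beta$-sparse set. It therefore suffices to show, by induction on $\alpha$, that $1+\gamma\le B_\alpha$ whenever no $\alpha+1$ points all beat each other.

For a point $z$, consider the points that both beat $z$ and are beaten by it. No $\alpha$ of them all beat each other. Let $R(z)$ consist of $z$ and a smallest cover of these points. Then $|R(z)|\le F$, where $F=1$ for $\alpha=1$ and $F=B_{\alpha-1}$ otherwise. A point that is not covered by $R(z)$ is not beaten by $z$.

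Set
$$\theta=\frac1{10\alpha},\quad \ell=\Big\lfloor\tfrac12D^{2^{-\alpha}}\Big\rfloor,\quad p=\frac{\ln(D/\theta)}{\max\{\ell,1\}},\quad s=\Big\lceil\frac{pD}\theta\Big\rceil,\quad k=\Big\lceil\frac{5s}\theta\ln\frac{Ds}\theta\Big\rceil .$$
Since $Ds/\theta\ge10$ and $Dk+1\le6(Ds/\theta)^2$, we have
$$(Dk+1)^se^{-\theta(k-s)}\le\theta. \tag{7}$$
Further, $\max\{\ell,1\}\ge\frac14D^{2^{-\alpha}}$ gives $k=O(\alpha^2D^{1-2^{-\alpha}}\ln^2(10\alpha D))$ with an absolute constant. For large enough $c'$ we thus have $k+1\le B_\alpha/2$ and $\ell F\le B_\alpha/2$. It remains to prove that $\gamma\le\ell F+k$.

Suppose not. For each tuple $(z_1,\dots,z_\ell,w_1,\dots,w_k)$ of points, fix a point $x$ that is covered neither by a set $R(z_t)$ nor by a point $w_t$. Then no $z_t$ beats $x$, and $x$ beats every $w_t$. If the entries of the tuple are drawn independently from a distribution $\mu$, the law of $x$ depends continuously on $\mu$. By Brouwer's theorem we may choose $\mu$ such that $x$ also has law $\mu$. We show that $x$ beats too much of the mass of $\mu$.

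*Few objectives matter for $x$.* Let $U_d(j)=\{i:y_i^d>y_j^d+\epsilon_0\}$. For fixed $d$ these sets are nested. Call $j$ *exposed* if $\mu(U_d(j))\ge p$ for some $d$, and let $X$ be the set of exposed points.

If $\ell=0$, then $p>1$ and $X$ is empty. Otherwise, $x\in X$ implies that for some $d$ all the $z_t$ miss the smallest set $U_d(j)$ of mass at least $p$. This has probability at most $De^{-p\ell}=\theta$. In both cases $\mu(X)\le\theta$.

Let $T_d$ be the largest set $U_d(j)$ of mass below $p$. A point that beats an unexposed point in objective $d$ lies in $T_d$. By Markov's inequality, with probability at least $1-\theta$ the point $x$ lies in at most $s$ of the sets $T_d$.

*The point $x$ beats most points.* We use sample compression (Littlestone and Warmuth, 1986). For $J\subseteq[D]\times[k]$ with $|J|\le s$, let
$$Y_J=X\cup\bigcup_{(d,t)\in J}\{j:y_j^d\le y_{w_t}^d\}.$$
Conditioning on the at most $s$ samples named in $J$ fixes this set. So the probability that $Y_J$ has mass below $1-\theta$ and yet contains all the $w_t$ is at most $e^{-\theta(k-s)}$. By (7), with probability at least $1-\theta$ this happens for no $J$.

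Assume that this event occurs and that $x$ lies in at most $s$ sets $T_d$. Consider each objective $d$ with $x\in T_d$ in which $x$ beats some $w_t$. Among these $w_t$, take one with the largest value $y^d_{w_t}$, and put $(d,t)$ into $J$. Then $|J|\le s$, the set $Y_J$ contains all the $w_t$, and $x$ beats every point of $Y_J\setminus X$. Hence, with probability at least $1-2\theta$, the point $x$ beats a set of mass at least $1-2\theta$.

For independent $x,x'\sim\mu$, it follows that $x$ beats $x'$ with probability at least $1-4\theta$. They beat each other with probability at least $1-8\theta>1-1/\alpha$. But by the theorem of Motzkin and Straus (1965), two independent, identically distributed vertices of a graph with clique number at most $\alpha$ are adjacent with probability at most $1-1/\alpha$. This is a contradiction. □

**Remark 15.** *For $\epsilon_0/2<\beta\le\epsilon_0$, consider the exponent of $D$ in the worst-case cover size subject to $\alpha_\beta\le\alpha$. It equals $1/2$ for $\alpha=1$, is below $1$ for every fixed $\alpha$, and tends to $1$ as $\alpha$ grows. We leave open its value for $\alpha\ge2$, whether the factor $\phi(D)^2$ in Theorem 7(a) can be removed, and the worst-case number of layers at exactly $\beta=\epsilon_0$, where Theorem 4 does not apply.*
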